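# How Dense Must the Strikes Be? Sharp Limits for Sieve Estimation of the State Price Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Qu (2021) estimate the state price density assuming that its Hermite coefficients are $O(e^{-pj^r})$ and that the strikes become dense. This paper determines how far the second requirement can be relaxed for $0<r\le1$. Strikes are multiples of a spacing $\Delta$, contracts can be quoted repeatedly with independent errors, and the loss is pointwise. A fixed infinite grid, however coarse, identifies the density if and only if $r>1/2$, or $r=1/2$ and $p\sigma\sqrt\tau\ge\pi/\sqrt2$, where $\sigma\sqrt\tau$ is the scale used to standardize returns. For $r>1/2$, the Lu–Qu estimator, suitably tuned, has error $n^{-1/2+o(1)}$ when $n$ quotes are spread over the first $\lceil\log n\rceil$ strikes of a fixed grid. On such a grid, no estimator has worst-case error $n^{-1/2}$ times a power of $\log n$. For $r\le1/2$ and spacings no smaller than a negative power of $\log n$, we find the logarithm of the minimax risk, with its exact constant, jointly in $n$ and $\Delta$. At $r=1/2$, this gives an explicit critical spacing, of order $1/\log n$, for the rate $n^{-1/2+o(1)}$.

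**Keywords:** state price density, strike grid, minimax lower bound, Hermite series.
**JEL codes:** C14, G13.

## 1 Introduction

Option prices at a continuum of strikes determine the state price density (SPD), as shown by Breeden and Litzenberger (1978). Exchanges, however, list strikes at multiples of a fixed amount. Asymptotic theory usually lets the gaps close.

Lu and Qu (2021, henceforth LQ) do so in their Assumption 2, while noting that it is demanding for VIX options. They also assume that the Hermite coefficients of the standardized log-return density are $O(e^{-pj^r})$. Under these and further conditions they obtain the pointwise rate $n^{-1/7}$. Optimizing their bound gives $n^{-1/6}$, up to logarithms.

We ask how many strikes their smoothness assumption really requires. The question arises from their change of variables. Smoothness is imposed on the logarithmic scale, and on that scale equally spaced strikes crowd together toward the right. The crowding can be fast enough to determine the density inside every gap.

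The paper makes three contributions. All concern pointwise estimation from $n$ independent quotes, with repeated quotes allowed, over classes with $0<r\le1$.

1. For $r>1/2$ and a fixed grid, the minimax risk is $n^{-1/2}\exp\{\Theta((\log n)^{1/2+1/(4r)}\sqrt{\log\log n})\}$. The LQ estimator attains this order.
2. For $r=1/2$, one explicit integral gives the logarithm of the minimax risk, both for fixed grids that identify the SPD and for grids that shrink at logarithmic speeds. A simpler formula holds for $r<1/2$. The boundary case matters because LQ's fitted values of $r$ for stochastic volatility models lie between 0.46 and 0.63.
3. We locate the exact smoothness at which a fixed grid stops identifying the SPD. Below it, we construct densities that differ from the Black–Scholes density but reproduce its price for every listed call and put.

Related work falls into two groups. The first concerns SPD estimation. Aït-Sahalia and Lo (1998) and Aït-Sahalia and Duarte (2003) smooth across strikes. Yuan (2009) obtains the integrated squared error $O_p(n^{-1}\log^4n)$ for lognormal mixtures, on a set where the strikes have a sampling density bounded away from zero. Bassett (1997) keeps the strikes discrete, imposes no smoothness, and obtains bounds. To our knowledge, minimax rates on a grid that does not become dense have not been given before.

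The second group concerns analytic functions. Hille (1940) connects Hermite decay with analyticity in a strip. Given that connection, our identification threshold is a relative of Carlson's theorem (Boas, 1954) and the Blaschke condition. The logarithmic rate at the threshold parallels that of the Hausdorff moment problem (Talenti, 1987). Recovery through Blaschke products goes back at least to Osipenko (1976). Trong and Truong (2008) use such products to bound the effect of noise, and Hovsepyan (2021) characterizes the optimal error for finitely many points through a resolvent. Demanet and Townsend (2019) and Batenkov, Demanet, and Mhaskar (2019) find sharp extrapolation errors when the samples are sufficiently dense.

In our problem the spacing and the noise bind at the same time. We handle both with a constrained equilibrium measure, a tool due to Rakhmanov (1996) and Dragnev and Saff (1997). The idea of writing such a measure as an average of ordinary equilibrium measures comes from Buyarov and Rakhmanov (1999) and Kuijlaars and Van Assche (1999). Our main technical step is to carry this out for the strike grid, with error bounds that remain valid as the strip of analyticity widens.

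Section 2 describes the model and the estimator. Section 3 states and discusses the results, and Section 4 concludes. The appendix contains all proofs.

## 2 The model and the estimator

### 2.1 Quotes on a strike grid

Let $F$ be the forward price, $\tau$ the time to maturity, and $s=\sigma\sqrt\tau$. As in LQ, we condition on the scaling volatility $\sigma$. Let $f$ be the SPD of $s^{-1}\log(S_T/F)$. In units of the spot price, the put and the call with strike $Fe^{sz}$ cost

$$\mathcal Pf(z)=\int(e^{sz}-e^{st})^+f(t)\,dt,\qquad \mathcal Cf(z)=\int(e^{st}-e^{sz})^+f(t)\,dt .$$

Let $h_j$ be the orthonormal Hermite functions. Define $\mathcal F(r,p,L)$ as the set of densities $f=\sum_{j\ge0}\beta_jh_j$ satisfying

$$|\beta_j|\le Le^{-pj^r}\quad(j\ge0),\qquad \int e^{st}f(t)\,dt=1. \tag{1}$$

The first condition is LQ's Assumption 3(ii), and the second is the martingale restriction. The Black–Scholes density is $f_0(t)=\phi(t+s/2)$, where $\phi$ is the standard normal density.

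**Assumption 1.** *$f\in\mathcal F=\mathcal F(r,p,L)$, where $0<r\le1$, $p>0$, and $L$ is large enough that $f_0\in\mathcal F(r,p,L/2)$.*

**Assumption 2.** *(i) Each observation $y_i$, $i\le n$, equals the price of a call or a put plus an error $\varepsilon_i$. The contracts are nonrandom, may be repeated, and have strikes in $\{\Delta,2\Delta,\dots\}$. (ii) The errors are independent, with mean zero and variance at most $\bar\sigma^2$, where $0<\bar\sigma<\infty$. (iii) The spacing may depend on $n$, with $\Delta=O(1)$ and $1/\Delta=O((\log n)^c)$ for some $c$.*

The transformed strikes are $z_k=s^{-1}\log(k\Delta/F)$. We estimate $f$ at a fixed point $x\in\mathbb R$, and write

$$K=Fe^{sx},\qquad m=K/\Delta .$$

Thus $m$ is the price level of interest measured in grid steps. It need not be an integer. The minimax risk is

$$R_n(x)=\inf\ \sup\ E|\hat f(x)-f(x)| .$$

The infimum is over all estimators and all choices of the $n$ contracts. The supremum is over $f\in\mathcal F$ and the error laws in Assumption 2.

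### 2.2 The estimation procedure

Call a design *$M$-balanced* if it uses only the strikes $\Delta,\dots,M\Delta$ and has at least $n/(3M)$ puts at each of them. All our upper bounds use such designs and the following regression.

STEP 1. Form the $n\times(J+1)$ matrix $X$ whose $(i,j)$ entry is the price of contract $i$ computed with $h_j$ in place of $f$.

STEP 2. For a fixed $\eta<0$, let $\hat\beta$ minimize $\|y-Xb\|^2+b'Qb$ subject to $\inf_t\sum_{j\le J}b_jh_j(t)\ge\eta$. Set $\hat f=\sum_{j\le J}\hat\beta_jh_j$.

LQ use either $Q=\alpha I$ or the matrix that raises every eigenvalue of $X'X$ below $\alpha$ to $\alpha$. We call both versions the *LQ estimator*. Both satisfy

$$0\preceq Q\preceq\alpha I,\qquad X'X+Q\succeq\alpha I. \tag{2}$$

## 3 Identification and minimax rates

### 3.1 Identification based on a fixed grid

Define

$$a_0=ps/\sqrt2 .$$

When $r=1/2$, the put price is analytic in the complex strike on the sector $|\arg K|<a_0$; see Lemma A.1.

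**Lemma 1.** *Let Assumption 1 hold, and fix any $\Delta>0$ and $x\in\mathbb R$. The exact call and put prices at $\Delta,2\Delta,\dots$ determine $f(x)$ for every $f\in\mathcal F$ if and only if $r>1/2$, or $r=1/2$ and $a_0\ge\pi/2$. Strikes in geometric progression never identify $f$ over $\mathcal F$.*

The threshold does not involve $\Delta$. The last statement shows that the arithmetic spacing of listed strikes is essential.

### 3.2 Asymptotic properties

We begin with the smoothest classes.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $1/2<r\le1$ and $\Delta$ fixed. Put $\psi_n=(\log n)^{1/2+1/(4r)}\sqrt{\log\log n}$.*

*(i) There are constants $c,C>0$ such that, for large $n$,*

$$n^{-1/2}e^{c\psi_n}\le R_n(x)\le n^{-1/2}e^{C\psi_n}.$$

*The upper bound is attained by the LQ estimator with $\alpha=1$ and $J=\lceil(2p^{-1}\log n)^{1/r}\rceil$, on any $M$-balanced design with $M=\lceil\exp((\log n)^{2/3})\rceil$.*

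*(ii) On any $M$-balanced design with $M\ge\log n$ and $\log M=o(\log n)$, the same estimator has maximal risk $n^{-1/2+o(1)}$.*

For the case $r=1/2$, we need three definitions. Given an angle $a>0$, let

$$\rho=\frac{\pi}{2a},\qquad \kappa(a)=\frac{\pi^2}{\mathrm{Beta}(a/\pi,1/2)},\qquad U_a(\lambda,m)=\frac2\pi\int_0^\lambda\arcsin\min\Big\{1,\Big(\frac{\kappa(a)m}{t}\Big)^{\rho}\Big\}\,dt. \tag{3}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with $r=1/2$. Suppose that $a_0\ge\pi/2$ or that $\Delta\to0$. Then*

$$\log R_n(x)=-(1+o(1))\,U_{a_0}\!\left(\tfrac12\log n,\ K/\Delta\right).$$

**Corollary 1.** *Under Assumptions 1 and 2 with $r=1/2$, write $\rho_0=\pi/(2a_0)$ and $\kappa_0=\kappa(a_0)$.*

*(a) If $a_0>\pi/2$ and $\Delta$ is fixed, then*

$$\log R_n(x)\sim-\frac{2}{\pi(1-\rho_0)}\Big(\frac{\kappa_0K}{\Delta}\Big)^{\rho_0}\Big(\frac{\log n}{2}\Big)^{1-\rho_0}.$$

*(b) If $a_0=\pi/2$ and $\Delta$ is fixed, then $R_n(x)=(\log n)^{-2K/\Delta+o(1)}$.*

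*(c) If $a_0<\pi/2$, $\Delta\to0$, and $\Delta\log n\to\infty$, then $\log R_n(x)\sim-\pi\tan(a_0)K/\Delta$.*

*(d) If $2\kappa_0K/(\Delta\log n)\to y\in(0,\infty]$, then $R_n(x)=n^{-\vartheta(y)+o(1)}$, where*

$$\vartheta(y)=\frac1\pi\int_0^1\arcsin\min\{1,(y/t)^{\rho_0}\}\,dt .$$

*In particular, $\vartheta(y)=1/2$ if and only if $y\ge1$.*

Part (d) gives the critical spacing

$$\Delta_n^*=\frac{2\kappa_0K}{\log n}. \tag{4}$$

A grid that is coarser by any constant factor loses a power of $n$. A finer grid gains nothing in the exponent.

The remaining classes have a simpler answer.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $r<1/2$ and $\Delta\to0$. Then*

$$\log R_n(x)\sim-\min\Big\{\tfrac12\log n,\ p\Big(\frac{\pi sK}{\sqrt2\,\Delta}\Big)^{2r}\Big\}.$$

### 3.3 Discussion

(I1) The upper bounds use neither LQ's tail condition (their Assumption 3(i)) nor their source condition (Assumption 5(ii)). The lower bounds use i.i.d. Gaussian errors and densities between $0$ and $2f_0$. Adding their tail condition therefore cannot improve the rates.

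(I2) Formula (3) has the following meaning. An undetectable perturbation must keep the listed prices within the noise level $e^{-\lambda}\approx n^{-1/2}$. The least favorable one vanishes at every strike up to number $\lambda/\kappa(a)$. Beyond that point it vanishes at a decreasing fraction of the strikes, just enough to remain hidden. Interpolating at these same zeros gives the matching upper bound.

(I3) A local sampling calculation gives the wrong constants at $r=1/2$. Near $K$, the log-strike step is about $1/m$, so uniform sampling theory (Stenger, 1993) suggests the error $e^{-\pi a_0m}$. However, $\kappa_0<\pi a_0<\pi\tan a_0$ for $a_0<\pi/2$. A coarse grid is thus more informative than that calculation suggests, while reaching the exponent $1/2$ takes a finer grid than it suggests.

(I4) The results are asymptotic and pointwise, and the tuning uses $r$ and $p$. They require independent repeated quotes of one SPD and a growing number of strikes. The lower bounds do not cover errors whose variances shrink with the option price. Finally, $a_0$ is proportional to $\sigma\sqrt\tau$. When $r=1/2$, $p$ is moderate, and the maturity is short, parts (c) and (d) are the relevant cases of the corollary.

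## 4 Conclusion

Under LQ's smoothness assumption with $r\le1$, and with repeated independent quotes on an arithmetic grid, the gaps between strikes must close only if $r<1/2$, or if $r=1/2$ and $p\sigma\sqrt\tau<\pi/\sqrt2$. For $r>1/2$, their estimator reaches $n^{-1/2+o(1)}$ on any fixed grid. At $r=1/2$, that rate requires the spacing (4), and Theorem 2 gives the cost of a coarser grid.

## References

Aït-Sahalia, Y., and J. Duarte (2003): "Nonparametric option pricing under shape restrictions," *Journal of Econometrics*, 116, 9–47.

Aït-Sahalia, Y., and A. W. Lo (1998): "Nonparametric estimation of state-price densities implicit in financial asset prices," *Journal of Finance*, 53, 499–547.

Bassett, G. (1997): "Nonparametric bounds for the probability of future prices based on option values," in *L1-Statistical Procedures and Related Topics*. IMS.

Batenkov, D., L. Demanet, and H. N. Mhaskar (2019): "Stable soft extrapolation of entire functions," *Inverse Problems*, 35, 015011.

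Boas, R. P. (1954): *Entire Functions*. Academic Press.

Breeden, D. T., and R. H. Litzenberger (1978): "Prices of state-contingent claims implicit in option prices," *Journal of Business*, 51, 621–651.

Buyarov, V. S., and E. A. Rakhmanov (1999): "Families of equilibrium measures in an external field on the real axis," *Sbornik: Mathematics*, 190, 791–802.

Demanet, L., and A. Townsend (2019): "Stable extrapolation of analytic functions," *Foundations of Computational Mathematics*, 19, 297–331.

Dragnev, P. D., and E. B. Saff (1997): "Constrained energy problems with applications to orthogonal polynomials of a discrete variable," *Journal d'Analyse Mathématique*, 72, 223–259.

Hille, E. (1940): "Contributions to the theory of Hermitian series II," *Transactions of the American Mathematical Society*, 47, 80–94.

Hovsepyan, N. (2021): "On the optimal analytic continuation from discrete data," arXiv:2106.01471.

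Indritz, J. (1961): "An inequality for Hermite polynomials," *Proceedings of the American Mathematical Society*, 12, 981–983.

Kuijlaars, A. B. J., and W. Van Assche (1999): "The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients," *Journal of Approximation Theory*, 99, 167–197.

Lu, J., and Z. Qu (2021): "Sieve estimation of option-implied state price density," *Journal of Econometrics*, 224, 88–112.

Osipenko, K. Yu. (1976): "Best approximation of analytic functions from information about their values at a finite number of points," *Mathematical Notes*, 19, 17–23.

Rakhmanov, E. A. (1996): "Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable," *Sbornik: Mathematics*, 187, 1213–1228.

Stenger, F. (1993): *Numerical Methods Based on Sinc and Analytic Functions*. Springer.

Talenti, G. (1987): "Recovering a function from a finite number of moments," *Inverse Problems*, 3, 501–517.

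Trong, D. D., and T. T. Truong (2008): "Nearly-optimal estimates for the stability problem in Hardy spaces," arXiv:0812.0075.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*. Springer.

Yuan, M. (2009): "State price density estimation via nonparametric mixtures," *Annals of Applied Statistics*, 3, 963–984.

## Appendix

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $f$, $j$, or $k$. Statements involving $n$ are for large $n$. We write $\Lambda=\log n$, $\Sigma_a=\{z\in\mathbb C:|\operatorname{Im}z|<a/s\}$, and $\widetilde q(\xi)=\int e^{-i\xi t}q(t)\,dt$. Note that $k=me^{s(z_k-x)}$ and that $m$ is bounded away from zero.

**Lemma A.1.** *Let $g=\sum g_jh_j$ and $\ell=a/s$, and suppose that $A=\sum|g_j|\sqrt{j+1}\,e^{\ell\sqrt{2j}}$ is finite. Then $\Phi_g(z)=e^{-sz}\mathcal Pg(z)$ extends holomorphically to $\Sigma_a$, where*

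$$g=\Phi_g'+\Phi_g''/s,\qquad |\Phi_g|\le C(1+\ell)e^{\ell^2/2}A .$$

*Moreover, $|\mathcal Ph_j(z_k)|\le Ck\sqrt{j+1}$ and $|\mathcal Ch_j(z_k)|\le Ce^{C\sqrt j}$.*

**Proof of Lemma A.1.** Taylor's formula for Hermite polynomials gives

$$e^{tu+u^2/2}h_j(t+u)=\sum_{l=0}^j\frac{(\sqrt2u)^l}{l!}\sqrt{\frac{j!}{(j-l)!}}\;h_{j-l}(t).$$

The absolute values of the coefficients sum to at most $e^{\sqrt{2j}|u|}$. Since $|h_j|\le\pi^{-1/4}$ on $\mathbb R$ (Indritz, 1961), the choice $u=iy$ gives $|h_j(t+iy)|\le e^{y^2/2+\sqrt{2j}|y|}$.

For real $u$, taking $L^2$ norms gives $\|e^{ut}h_j\|_2\le e^{u^2/2+\sqrt{2j}|u|}$. The Cauchy–Schwarz inequality with $u=s\pm1$ then yields $\int e^{st}|h_j|\le Ce^{C\sqrt j}$. Similarly, $\int t^2h_j^2=j+1/2$ yields $\|h_j\|_1\le C\sqrt{j+1}$. The two price bounds follow.

Finally, define $\Phi_g(z)=\int_{-\infty}^z(1-e^{-s(z-t)})g(t)\,dt$, integrating along the real axis to $\operatorname{Re}z$ and then vertically. The factor in parentheses has modulus at most 2 on this path, which gives the bound on $\Phi_g$. Differentiating twice gives the identity. ■

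**Lemma A.2.** *Consider an $M$-balanced design with $M\ge m$, and let $J\to\infty$ and $Q\succeq0$. Put $\beta=(\beta_0,\dots,\beta_J)'$, $d=Ey-X\beta$, $\gamma=\hat\beta-\beta$, and $g=\sum_{j\le J}\gamma_jh_j$. There is a random variable $Z\ge0$ such that*

$$\|X\gamma\|^2+\gamma'Q\gamma\le Z^2,\qquad \max_{k\le M}|\Phi_g(z_k)|\le CM^{3/2}n^{-1/2}Z,$$

$$EZ\le\bar\sigma\sqrt{J+1}+\|d\|+(\beta'Q\beta)^{1/2}.$$

**Proof of Lemma A.2.** The vector $\beta$ is feasible for large $J$, uniformly over $\mathcal F$, and the feasible set is convex. The first-order condition gives

$$\|X\gamma\|^2+\gamma'Q\gamma\le(\varepsilon+d)'X\gamma-\beta'Q\gamma .$$

Take $Z=\|\Pi\varepsilon\|+\|d\|+(\beta'Q\beta)^{1/2}$, where $\Pi$ projects onto the columns of $X$. The first and third claims follow from the Cauchy–Schwarz inequality. For the second, use $|\mathcal Pg(z_k)|^2\le(3M/n)\|X\gamma\|^2$ and $e^{-sz_k}\le Cm\le CM$. ■

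The lower bounds use the following notation. Let $w(\xi)=p(\xi^2/2)^r$ if $r\le1/2$, and let $w(\xi)=C_0|\xi|^{2r}$ with $C_0=pe^{2p+1}$ if $r>1/2$. For a real Schwartz function $q$, set

$$\mathcal Dq=\frac{q''-2tq'+(t^2-s^2/4-1)q}{s},\qquad \|q\|_*=\sum_{i=0}^2\int(1+\xi^2)\,|\widetilde q^{\,(i)}(\xi)|\,e^{w(\xi)}d\xi .$$

**Lemma A.3.** *There is $c_*>0$ such that, if $\|q\|_*\le c_*$, then $f_\pm=f_0(1\pm\mathcal Dq)$ belong to $\mathcal F$ and are at most $2f_0$. Their call and put prices at $z$ differ from those of $f_0$ by $\pm\phi(z-s/2)q(z)$. If also $\sup_k|q(z_k)|\le Cn^{-1/2}$, then $R_n(x)\ge c|\mathcal Dq(x)|$.*

**Proof of Lemma A.3.** Let $\Psi=qf_0$ and $\delta=f_0\mathcal Dq$. Direct calculation gives $\delta=\Psi'+\Psi''/s$. Hence

$$\int_{-\infty}^z\delta=\Psi(z)+\Psi'(z)/s,\qquad \int_{-\infty}^ze^{st}\delta=e^{sz}\Psi'(z)/s .$$

It follows that $\int\delta=\int e^{st}\delta=0$ and $\mathcal P\delta=\mathcal C\delta=e^{sz}\Psi=\phi(z-s/2)q$.

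Next, $\int e^{ut-t^2/2}h_j(t)\,dt=\pi^{1/4}e^{u^2/4}(u/\sqrt2)^j/\sqrt{j!}$. Taking $u=i\xi-s/2$ shows that the $j$th Hermite coefficient of $e^{i\xi t}f_0$ has modulus $C\sqrt{\pi_j}$, where $\mu=\xi^2/2+s^2/8$ and

$$\pi_j=e^{-\mu}\mu^j/j!\le e^{-\mu}(e\mu/j)^j\le e^{-(\sqrt j-\sqrt\mu)^2}.$$

We claim that $e^{pj^r}\sqrt{\pi_j}\le Ce^{w(\xi)}$. If $r\le1/2$, this follows from $j^r\le\mu^r+|\sqrt j-\sqrt\mu|^{2r}$. If $r>1/2$, use $\pi_j\le1$ when $j\le e^{2p+1}\mu$, and $\pi_j\le e^{-2pj}$ otherwise. The case $\xi=0$ also shows that the constant $L$ in Assumption 1 exists.

Fourier inversion of $\mathcal Dq$ now bounds the $j$th coefficient of $\delta$ by $C\|q\|_*e^{-pj^r}$. It also gives $|\mathcal Dq|\le C\|q\|_*$. The first assertion follows for small $c_*$.

With i.i.d. $N(0,\bar\sigma^2)$ errors and any choice of contracts, the Kullback–Leibler divergence between the two data distributions is $\mathrm{KL}\le2n\sup_kq(z_k)^2/\bar\sigma^2\le C$. Every test has maximal error probability at least $e^{-\mathrm{KL}}/4$ (Tsybakov, 2009, Theorem 2.2). Therefore $R_n(x)\ge e^{-\mathrm{KL}}|\delta(x)|/4$. ■

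We obtain $q$ from a function $B$ that is bounded and holomorphic on $\Sigma_a$ and real on $\mathbb R$. Consider $(t-x)^lB(t)e^{-t^2/2}$ for $l=1,2$. Applying $se^{x^2/2}\mathcal D$ at $x$ gives $2B'(x)-4xB(x)$ and $2B(x)$, respectively. Hence one of these two functions, denoted $q_B$, satisfies

$$|\mathcal Dq_B(x)|\ge c\,(|B(x)|+|B'(x)|). \tag{A.1}$$

Shifting the contour of integration gives, with $\ell=a/s$ and $i\le2$,

$$|\widetilde q_B^{\,(i)}(\xi)|\le C(1+\ell)^4e^{\ell^2/2-\ell|\xi|}\sup_{\Sigma_a}|B|. \tag{A.2}$$

The next lemma is the main step for both the upper and the lower bounds.

**Lemma A.4.** *Fix $\underline a>0$, and let $a\ge\underline a$ and $\lambda>0$. Put $N=\lambda/\kappa(a)$, $U=U_a(\lambda,m)$, and $W=(2+a)(2+m)(2+U)$. The constants below depend only on $\underline a$ and $s$.*

*(i) Let $M$ be a positive integer with $\theta=(\max\{m,N\}/M)^\rho\le1/2$. Every bounded holomorphic $\Phi$ on $\Sigma_a$ satisfies*

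$$|\Phi'(x)|+|\Phi''(x)|\le W^Ce^{-(1-2\theta)U}\Big(\sup_{\Sigma_a}|\Phi|+M^5e^\lambda\max_{k\le M}|\Phi(z_k)|\Big).$$

*(ii) There is a holomorphic $B$ on $\Sigma_a$, real on $\mathbb R$, such that $|B|\le1$,*

$$|B(z_k)|\le C(2+a)^4k^4e^{-\lambda}\quad(k\ge1),\qquad |B(x)|+|B'(x)|\ge W^{-C}e^{-U}.$$

**Proof of Lemma A.4.** The function $b_k(z)=\tanh(\rho s(z_k-z)/2)$ maps $\Sigma_a$ conformally onto the unit disc and vanishes at $z_k$. For real $z$ and $u=Fe^{sz}/\Delta$, we have $|b_k(z)|=e^{-G(u,k)}$, where

$$G(u,v)=\log\Big|\frac{u^\rho+v^\rho}{u^\rho-v^\rho}\Big|=\log\coth\frac{\rho|\log(u/v)|}{2}.$$

*Step 1: a measure with potential $U_a$.* For $y>0$,

$$\int_0^{\pi/2}\log\Big|\frac{1+y\sin\varphi}{1-y\sin\varphi}\Big|\frac{d\varphi}{\sin\varphi}=\pi\arcsin\min\{1,y\}. \tag{A.3}$$

For $y<1$, both sides vanish at zero and have derivative $\pi/\sqrt{1-y^2}$. For $y\ge1$, continue the identity without absolute values to the upper half-plane, and take real parts of the boundary values.

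Let $\mu_t$ have density $2\rho\pi^{-2}v^{-1}(1-(t/v)^{2\rho})^{-1/2}$ on $v>t$. Substituting $\sin\varphi=(t/v)^\rho$ and using (A.3) gives

$$\int G(u,v)\,d\mu_t(v)=\frac2\pi\arcsin\min\{1,(u/t)^\rho\}.$$

Define $\nu=\kappa(a)\int_0^N\mu_t\,dt$. Then

$$\int G(u,v)\,d\nu(v)=U_a(\lambda,u)\le\lambda,\quad\text{with equality for }u\ge N. \tag{A.4}$$

The density of $\nu$ is

$$\nu'(v)=\frac{2\rho\kappa(a)}{\pi^2}\int_0^{\min\{1,N/v\}}\frac{dy}{\sqrt{1-y^{2\rho}}}. \tag{A.5}$$

The integral over $[0,1]$ equals $\mathrm{Beta}(a/\pi,1/2)/(2\rho)$. Thus $\nu'=1$ on $(0,N]$, and $\nu'\le1$ everywhere.

*Step 2: rounding to the grid.* Write $\nu(v)=\nu((0,v])$, and let $\mathcal N$ be the set of integers $k\ge1$ with $\lfloor\nu(k)\rfloor>\lfloor\nu(k-1)\rfloor$. It contains every positive integer $k\le N$. Because $\nu'\le1$, it has $\lfloor\nu(\lfloor v\rfloor)\rfloor$ elements in $(0,v]$. Its counting measure therefore differs from $\nu$ by at most 2 on every bounded interval.

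For $u>0$, let $k(u)$ be a positive integer minimizing $|\log(k/u)|$. Every other positive integer satisfies $|\log(k/u)|\ge y_0=1/(2u+4)$. Since $\coth y\le1+1/y$,

$$G(u,v)\le T(u):=\log\{4(u+2)(1+1/\rho)\}\quad\text{if }|\log(v/u)|\ge y_0 .$$

We claim that, for $I=(0,M]$ or $I=(0,\infty)$,

$$\Big|\sum_{k\in\mathcal N\cap I,\ k\ne k(u)}G(u,k)-\int_IG(u,v)\,d\nu(v)\Big|\le4T(u). \tag{A.6}$$

The superlevel sets of $\min\{G(u,\cdot),T(u)\}$ are intervals. Its sum over $\mathcal N\cap I$ and its $\nu$-integral over $I$ thus differ by at most $2T(u)$. Omitting $k(u)$ costs at most $T(u)$. Finally, because $y\coth y$ is increasing and $\nu'\le1$,

$$\int(G-T(u))^+d\nu\le\int_{-y_0}^{y_0}\log(y_0/|y|)\,ue^y\,dy\le e^{1/4}\le T(u).$$

This proves (A.6).

*Step 3: proof of (i).* For any finite set $\mathcal S$ of positive integers and any $\zeta\in\Sigma_a$,

$$|\Phi(\zeta)|\le\sup|\Phi|\prod_{l\in\mathcal S}|b_l(\zeta)|+\sum_{k\in\mathcal S}|\Phi(z_k)|\prod_{l\in\mathcal S\setminus\{k\}}\frac{|b_l(\zeta)|}{|b_l(z_k)|}. \tag{A.7}$$

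To see this when $\zeta$ is not a node, map $\Sigma_a$ onto the disc, with coordinate $t$, so that $\zeta$ goes to $0$. Each $b_k$ becomes a disc automorphism. Its zero has modulus $|b_k(\zeta)|$, and its derivative at that zero has modulus at least 1. Apply the residue theorem to $\Phi/(t\prod_lb_l)$ on circles with radii tending to 1. When $\zeta$ is a node, (A.7) is immediate.

Take $\mathcal S=\mathcal N\cap(0,M]$. By (A.4) and (A.6), each denominator $\prod_{l\ne k}|b_l(z_k)|$ is at least $e^{-\lambda-4T(M)}$.

For the numerators, let $H=-\sum_{k\in\mathcal S\setminus\{k(m)\}}\log|b_k|$. If $v\ge M$, then $G(m,v)\le3(m/v)^\rho$, and (A.5) gives $\nu'(v)\le\rho\lambda/(4v)$. Also, $U\ge(2/\pi)\lambda\min\{1,(m/N)^\rho\}$. Hence

$$\int_M^\infty G(m,v)\,d\nu(v)\le\tfrac34\lambda(m/M)^\rho\le2\theta U .$$

Together with (A.6), this gives

$$(1-2\theta)U-4T(m)\le H(x)\le U+4T(m).$$

Each term of $H$ is positive and harmonic on the disc of radius $d_0=s^{-1}\min\{a,1/(2m+4)\}$ about $x$. On the concentric disc of radius $d_0/(2+H(x))$, Harnack's inequality gives $H\ge H(x)-2$ and bounds each term by $3T(m)$. Every product of the $|b_l(\zeta)|$ in (A.7) is therefore at most $e^{3T(m)+2-H(x)}$ on that disc. Its radius is at least $W^{-C}$, so Cauchy's estimates prove (i).

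*Step 4: proof of (ii).* Take $B=\prod_{k\in\mathcal N}b_k$. The product converges locally uniformly, because $b_k=1+O(k^{-\rho})$ and (A.6) implies $\sum_{k\in\mathcal N}k^{-\rho}<\infty$. If $k\in\mathcal N$, then $B(z_k)=0$. Otherwise $k>N$, and (A.4) and (A.6) give $|B(z_k)|\le e^{4T(k)-\lambda}$.

Write $B=bB_1$, where $b=b_{k(m)}$ if $k(m)\in\mathcal N$ and $b=1$ otherwise. The function $H_1=-\log|B_1|$ is nonnegative and harmonic within distance $d_0$ of $x$, and $H_1(x)\le U+4T(m)$. Harnack's gradient bound gives $|B_1'/B_1|(x)\le2H_1(x)/d_0\le W^C$. Since $b'B_1=B'-BB_1'/B_1$,

$$(|b(x)|+|b'(x)|)\,e^{-H_1(x)}\le W^C(|B(x)|+|B'(x)|).$$

Finally, $|b'|=\rho s(1-b^2)/2$ on $\mathbb R$, so $|b|+|b'|\ge\min\{1/2,3\rho s/8\}\ge W^{-C}$. ■

For the function in Lemma A.4(ii), the Gaussian factor in $q_B$ absorbs the growth of $k^4=m^4e^{4s(z_k-x)}$. Thus

$$\sup_k|q_B(z_k)|\le C(2+a)^4m^4e^{-\lambda}. \tag{A.8}$$

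**Proof of Theorem 1.** We first show that, if $\lambda\asymp\Lambda$ and $a\asymp\Lambda^{1-1/(2r)}$, then

$$\lambda-U_a(\lambda,m)\asymp\psi_n. \tag{A.9}$$

Put $y=\kappa(a)m\asymp\sqrt a=O(\Lambda^{1/4})$. The left side equals $\frac2\pi\int_y^\lambda\arccos((y/t)^\rho)\,dt$. We have $\log(t/y)\le C\log\Lambda$ on the whole range, and $\log(t/y)\ge c\log\Lambda$ for $t\ge\lambda/2$. Also, $\rho\log\Lambda\to0$, and $\arccos e^{-u}\sim\sqrt{2u}$ as $u\downarrow0$. The integral is therefore of order $\Lambda\sqrt{\rho\log\Lambda}\asymp\psi_n$.

*Upper bounds.* Because $r>1/2$, we have $\sum_{j>J}e^{-pj^r+C\sqrt j}\le n^{-2+o(1)}$. In Lemma A.2, it follows that $\|d\|\to0$ and $|\hat f(x)-f(x)|\le|g(x)|+1/n$. By (2), $\|\gamma\|\le Z$ and $EZ\le C\sqrt J$.

Set $\ell=\Lambda/\sqrt J$ and $a=s\ell$. Since $\ell^2=O(\Lambda)$, Lemma A.1 gives $\sup_{\Sigma_a}|\Phi_g|\le n^{C_1}Z$ for some $C_1>0$. With $\lambda=(C_1+1/2)\Lambda$, we obtain

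$$e^{-\lambda}\sup_{\Sigma_a}|\Phi_g|+\max_{k\le M}|\Phi_g(z_k)|\le CM^{3/2}n^{-1/2}Z. \tag{A.10}$$

For the design in (i), $\theta\le\exp(-c\Lambda^{1/6})$, so $\theta U\to0$. Lemmas A.1 and A.4(i) give

$$E|g(x)|\le(WM)^C\sqrt J\,n^{-1/2}e^{\lambda-U}.$$

Since $\log(WMJ)=O(\Lambda^{2/3})=o(\psi_n)$, the upper bound follows from (A.9).

For (ii), apply (A.7) with $\mathcal S=\{1,\dots,M'\}$, where $M'=\lceil\lambda/\log(1/\rho)\rceil=O(\Lambda/\log\Lambda)$. Note that $M'\le M$. For $|\zeta-x|\le1$ and $k,l\le M'$,

$$|b_l(\zeta)|\le C\rho\log M',\qquad |b_l(z_k)|\ge c\rho|k-l|/M'.$$

Moreover, $\prod_{l\ne k}|k-l|=(k-1)!\,(M'-k)!\ge(cM')^{M'-1}$ and $\rho^{M'}\le e^{-\lambda}$. Hence $|\Phi_g(\zeta)|$ is at most $(C\log M')^{M'}=n^{o(1)}$ times the left side of (A.10). Cauchy's estimates give $E|g(x)|\le n^{-1/2+o(1)}$.

*Lower bound.* Fix $\epsilon>0$ with $(1+4C_0)\epsilon<1/2$. Set

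$$\omega=(\epsilon\Lambda)^{1/(2r)},\qquad \ell=\omega^{2r-1}\le\omega,\qquad a=s\ell,\qquad \lambda=\ell\omega/2=\epsilon\Lambda/2 .$$

Take $B$ from Lemma A.4(ii). Let $\chi$ be a fixed smooth even function, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Let $q^\circ$ have Fourier transform $\chi(\xi/\omega)\widetilde q_B(\xi)$.

We have $\ell^2/2-\ell\omega\le-\lambda$. By (A.2), the difference $q^\circ-q_B$ and its first two derivatives are therefore bounded by $C\omega^6e^{-\lambda}$. Put $q=n^{-1/2}\omega^{-6}e^\lambda q^\circ$. Then (A.8) gives $\sup_k|q(z_k)|\le Cn^{-1/2}$, and (A.2) gives

$$\|q\|_*\le C\omega n^{-1/2}\exp\{2\lambda+C_0(2\omega)^{2r}\}\le C\omega\,n^{-1/2+(1+4C_0)\epsilon}\to0 .$$

Lemma A.3 and (A.1) yield $R_n(x)\ge cn^{-1/2}(\Lambda^{-C}e^{\lambda-U}-C)$. The result follows from (A.9). ■

**Proof of Theorem 2.** Write $\lambda_0=\Lambda/2$, $y=\kappa_0m$, and $U_n=U_{a_0}(\lambda_0,m)$. If $\lambda_0\le y$, then $U_n=\lambda_0$. Otherwise,

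$$U_n=y\Big(1+\frac2\pi\int_1^{\lambda_0/y}\arcsin(t^{-\rho_0})\,dt\Big). \tag{A.11}$$

The hypotheses imply $U_n\to\infty$. Since $U_n\ge\min\{\lambda_0,y\}$, Assumption 2(iii) gives $\log(2+m)=O(\log U_n)$.

Let $\epsilon=U_n^{-2}$. We claim that

$$U_a(\lambda,m)\sim U_n\quad\text{if }a=a_0\pm\epsilon\text{ and }\lambda\sim\lambda_0. \tag{A.12}$$

For each $\rho$, the integral in (3) is nondecreasing in both $\lambda$ and $\kappa(a)m$, and is homogeneous of degree one in this pair. Changing either argument by a factor $1+o(1)$ therefore changes the integral by such a factor.

It remains to change the exponent in (A.11). If $\rho_0>1$, dominated convergence suffices. If $\rho_0\le1$, then (A.11) gives $\log(\lambda_0/y)\le CU_n$. On the range of integration, $t^{-\rho}$ then lies between the two values $(te^{\pm C/U_n})^{-\rho_0}$. This amounts to changing $y$ by a factor $1+o(1)$, which proves (A.12). In particular, $\log W=o(U_n)$ in both applications of Lemma A.4 below.

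*Upper bound.* Use an $M$-balanced design of puts, with

$$M=\lceil(m+\Lambda)^2\rceil,\qquad J=\lceil\Lambda^3\rceil,\qquad Q=J\operatorname{diag}\big((j+1)^{-2}e^{2p\sqrt j}\big).$$

Then $\|d\|\to0$, $\beta'Q\beta\le CJ$, and the truncation error at $x$ is at most $1/n$. By Lemma A.2, $Z_1=Z/\sqrt J$ has bounded mean, and $|\gamma_j|\le Z_1(j+1)e^{-p\sqrt j}$. With $a=a_0-\epsilon$, Lemma A.1 gives

$$\sup_{\Sigma_a}|\Phi_g|\le CZ_1\sum_j(j+1)^{3/2}e^{-\epsilon\sqrt{2j}/s}\le CZ_1\epsilon^{-5}.$$

Take $\lambda=\log(n^{1/2}M^{-7}J^{-1/2})\sim\lambda_0$. Then $M^5e^\lambda\max_{k\le M}|\Phi_g(z_k)|\le CZ_1$ and $\theta\to0$. Lemma A.4(i) and (A.12) give $E|g(x)|\le e^{-(1+o(1))U_n}$. The truncation error is negligible because $U_n\le\Lambda/2$.

*Lower bound.* Take $B$ from Lemma A.4(ii), with $a=a_0+\epsilon$ and $\lambda=\lambda_0+4\log(2+m)$. Here $w(\xi)=a_0|\xi|/s$, so (A.2) gives $\|q_B\|_*\le C\epsilon^{-3}$. By (A.8), $q=c\epsilon^3q_B$ satisfies both conditions of Lemma A.3. Therefore

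$$R_n(x)\ge c\epsilon^3W^{-C}e^{-U_a(\lambda,m)}=e^{-(1+o(1))U_n}.\qquad ■$$

**Proof of Corollary 1.** Parts (a) and (b) follow from (A.11), $\arcsin t\sim t$ as $t\to0$, and $\kappa(\pi/2)=\pi$. In (c), the factor in parentheses in (A.11) converges to

$$\frac2\pi\int_0^{\pi/2}(\sin\varphi)^{-1/\rho_0}d\varphi=\frac1\pi\mathrm{Beta}\Big(\frac12-\frac{a_0}\pi,\frac12\Big).$$

By Euler's reflection formula, its product with $\kappa_0$ is $\pi\tan a_0$. Part (d) follows by rescaling $t$ in (3). ■

**Proof of Theorem 3.** Denote the minimum in the theorem by $V_n$. Then $V_n\to\infty$, $V_n=o(m)$, and $\log m=o(V_n)$. Fix $\epsilon\in(0,1)$, on which the constants may now depend. Since $\kappa(a)\sim\pi a$ as $a\to0$, we can fix $a$ so small that $\rho\ge1$,

$$\kappa(a)\ge(1-\epsilon/2)\pi a,\qquad \cos a-\pi\sin a\ge e^{-(1+\epsilon)\pi a}.$$

*Upper bound.* Use an $M$-balanced design of puts, with

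$$M=\lceil m^2\rceil,\qquad J=\lfloor((1-\epsilon)V_n/p)^{1/r}\rfloor,\qquad Q=\alpha I,\qquad \alpha=ne^{-2pJ^r}\ge1 .$$

Lemmas A.1 and A.2 give $\|\gamma\|\le Z/\sqrt\alpha$ and $EZ/\sqrt\alpha\le e^{o(V_n)}$. Since $\sqrt{2J}\le(1-\epsilon)\pi sm$, we also have $\sup_{\Sigma_a}|\Phi_g|\le CJ^{3/2}e^{(1-\epsilon)\pi am}\|\gamma\|$.

Apply Lemma A.4(i) with $\lambda=\kappa(a)m$, so that $U=\lambda$ and $\theta\le1/m$. It yields

$$E|g(x)|\le e^{o(V_n)}\big(e^{-\epsilon\pi am/2}+e^{-pJ^r}\big)=e^{-(1-\epsilon+o(1))V_n}.$$

The truncation error obeys the same bound.

*Lower bound.* Let $u=me^{s(z-x)}$ and $B(z)=\sin(\pi u)\exp\{ms(z-x)+m-u\}$. This function vanishes at every $z_k$ and is bounded by 1 on $\mathbb R$. Also, $|B(x)|+|B'(x)|=|\sin\pi m|+\pi sm|\cos\pi m|\ge c$. On $\Sigma_a$,

$$|B|\le\sup_{t>0}\exp\{m[1+\log t-t(\cos a-\pi\sin a)]\}\le e^{(1+\epsilon)\pi am}.$$

Put $\omega=(1+\epsilon)\pi sm$. The bound on $\mathbb R$ and (A.2) together give $|\widetilde q_B^{\,(i)}(\xi)|\le Ce^{-a(|\xi|-\omega)^+/s}$. Since $w$ is subadditive and $w(\xi)=o(|\xi|)$, we obtain $\|q_B\|_*\le Cm^3e^{w(\omega)}$.

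Lemma A.3, applied to a multiple of $q_B$, gives $R_n(x)\ge cm^{-3}e^{-w(\omega)}$. Taking instead $B\equiv1$ and $q=n^{-1/2}q_B$ gives $R_n(x)\ge cn^{-1/2}$. Letting $\epsilon\downarrow0$ completes the proof. ■

**Proof of Lemma 1.** If $f_1,f_2\in\mathcal F$ have the same listed prices, then $R_n(x)\ge|f_1(x)-f_2(x)|/2$ for all $n$. Theorems 1 and 2 give $R_n(x)\to0$ under the stated conditions, which proves sufficiency.

For necessity, choose $a\in(0,\pi/2)$, with $a>a_0$ if $r=1/2$. Put $u=Fe^{sz}/\Delta$ and

$$B(z)=\sin(\pi u)\,e^{-\pi u\tan a}.$$

On $\Sigma_a$, we have $|\operatorname{Im}u|\le\tan(a)\operatorname{Re}u$, so $|B|\le1$. By (A.2), $\|q_B\|_*$ is finite. The function $B$ vanishes at every $z_k$, and all its zeros are simple. Thus (A.1) gives $\mathcal Dq_B(x)\ne0$. Lemma A.3, applied to a small multiple of $q_B$, produces two members of $\mathcal F$ that differ at $x$ and reproduce every listed Black–Scholes price.

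Finally, strikes in geometric progression lie in a set $z^*+\Delta^*\mathbb Z$ on the transformed scale. Take $q(t)=c\sin(\pi(t-z^*)/\Delta^*)g(t)$, where $g\ne0$ is a real Schwartz function with compactly supported Fourier transform. Then $\|q\|_*\le c_*$ for small $c$. By Lemma A.3, the densities $f_\pm$ have equal prices on this set but different price functions, so they are distinct. ■
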